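# The Cost of Using Few Squares in Fiber Orientation Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fiber orientation distribution (FOD) can be modeled as a unit-mass sum of squares (SOS) of even order $R$ on the sphere. Chen, Dai, and Han estimate it by semidefinite programming and steer the solution toward at most three squares. In this paper, we determine the worst-case loss caused by using only $L$ squares. In their model, with a nonnegative response, the optimal value increases by at most $1/L$ times the squared norm of the fitted signal. This factor is best possible for every $L$ when the order, the measurement design, and the data are unrestricted. Our main construction needs no large data. For every even $R\ge CL^7$, the worst-case loss has exact order $1/L$ for Kullback–Leibler fitting and, relative to the squared norm of the data, for least squares fitting on the sphere. In the same range, some SOS density has relative $\mathrm L^p$ distance at least $c/L$ from all sums of $L$ squares of the same order. In contrast, raising the order by a fixed fraction makes the $\mathrm L^1$ approximation error exponentially small in $L$.

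## 1. Introduction

Diffusion-weighted magnetic resonance imaging probes nerve fibers through the directional motion of water. Spherical deconvolution [13] models the signal in a voxel as the convolution of a response function with the FOD, an even probability density on $\mathbb S^2$. Nonnegativity can be built into the estimate by squaring. Cheng et al. [7] used one square. Chen, Dai, and Han [6] used a sum of $L$ squares of ternary forms of degree $d=R/2$ and passed to its Gram matrix, which gives a convex semidefinite program. They reported that their numerical results are almost insensitive to $L$, and they tuned the regularization so that the Gram matrix has rank at most three.

We ask how much can be lost by fixing $L$, and whether the loss fades as the order grows. On the circle nothing is lost for $L\ge2$, since a nonnegative binary form is a sum of two squares. On the sphere, we show that the worst-case loss has order $1/L$ at all sufficiently high orders.

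**1.1. The number of squares.** Scheiderer [10] constructed ternary SOS forms of degree $2d$ that need $d+1$ squares. Leep's upper bound is $d+2$ (see [10]), and a recent preprint of Zhu et al. [15] lowers it to $d+1$. These results concern exact representation and give no estimate of the error made with fewer squares. Abbasi et al. [1] studied approximate Pythagoras numbers and obtained upper bounds in terms of the trace of a Gram matrix. We know of no earlier quantitative lower bound for ternary forms that is uniform in the degree.

**1.2. Rank reduction methods.** Barvinok [2] and Pataki [9] bounded the rank needed to satisfy linear equations exactly. Random sampling gives approximate solutions of much lower rank [3, 12]. Briët, de Oliveira Filho, and Vallentin [5] analyzed such rounding for the rank-constrained Grothendieck problem. Yuan and Parrilo [14] proved that it is asymptotically optimal for products of quadratic forms in rank one. Their examples may use arbitrary quadratic forms in many variables. Our problem is more constrained, since the Gram matrix is seen only through a polynomial on a two-dimensional sphere.

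**1.3. Contributions.** Our upper bounds of order $1/L$ come from standard sampling. The new results are as follows.

1. *We find the exact worst-case constant for the model of [6].* The sampling bound cannot be improved for any $L$ (Theorem 2.4). The examples use a sharp Watson response, a high order, and data that may be large and signed.

2. *We prove matching lower bounds without large data.* For $d\ge CL^7$, one explicit SOS gives a loss of order $1/L$ in Kullback–Leibler and least squares fitting on the sphere (Theorem 3.5). Its relative distance from sums of $L$ squares of the same order is at least $c/L$ in every $\mathrm L^p$ norm (Theorem 3.6). The mechanism is that near-vanishing on a critical grid forces a sum of $L$ squares to resemble, locally, a matrix of rank $L+2$.

3. *We show that a higher order removes the approximation barrier.* For $1\le k\le d$, every SOS density of order $2d$ is within $Ce^{-ckL/d}$ in $\mathrm L^1$ of a sum of $L$ squares of order $2d+8k$ (Theorem 4.1).

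**1.4. Outline of the paper.** Section 2 treats the rank-constrained deconvolution model. Section 3 contains the main construction, and section 4 studies a higher order. Section 5 gives conclusions. Two calculations are placed in the appendix.

## 2. The rank-constrained deconvolution model

Let $\sigma$ be the uniform probability measure on $\mathbb S^2$. Unmarked integrals and the norms $\|\cdot\|_p$ refer to $\sigma$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\mathcal H_d$ be the space of real ternary forms of degree $d$, restricted to $\mathbb S^2$. We define the compact sets
$$
\mathcal S_{d,L}:=\Big\{g=\sum_{l=1}^Lq_l^2:\ q_l\in\mathcal H_d,\ \int g=1\Big\},\qquad \mathcal S_d:=\bigcup_L\mathcal S_{d,L}.
$$
Given gradient orientations $z_i$ and a bounded response $\mathcal R\ge0$, put $\Phi_i(g):=\int g(v)\mathcal R(z_i,v)\,d\sigma(v)$. The Watson response is $\exp(-\delta(z^\top v)^2)$ with $\delta>0$. Up to the normalization of $\sigma$, the model [6, (2.30)] is
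$$
\min\ \tfrac12|y-\Phi(u^\top Xu)|^2+\mu\langle E^{-1},X\rangle\quad\text{s.t.}\quad X\succeq0,\quad\int u^\top Xu=1. \tag{2.1}
$$
Here $u$ lists the monomials of degree $d$, $E$ is a positive diagonal matrix, and $\mu\ge0$. We write $\mathrm{val}$ for the optimal value, $f^*$ for an optimal density, and $\mathrm{val}_L$ for the value under the extra constraint $\operatorname{rank}X\le L$.

**2.1. Upper bounds by sampling.** The following lemma is standard; compare [3, 12, 14]. Write $\mathrm{KL}(\varphi\|g):=\int\varphi\log(\varphi/g)$.

**Lemma 2.1.** *Let $f=u^\top Xu\in\mathcal S_d$ with $X\succeq0$.*

(i) *There is a random $X'\succeq0$ of rank at most $L$ such that $\mathbb EX'=X$, $g:=u^\top X'u\in\mathcal S_{d,L}$, and, for every finite positive measure $\nu$,*
$$
\mathbb E\Big(\int(g-f)\,d\nu\Big)^2\le\frac2L\Big(\int f\,d\nu\Big)^2.
$$

(ii) *For every bounded probability density $\varphi$, some $g\in\mathcal S_{d,L}$ satisfies $\mathrm{KL}(\varphi\|g)\le\mathrm{KL}(\varphi\|f)+2/L$.*

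*Proof.* Write $X=T^\top T$. After multiplying $T$ on the left by an orthogonal matrix, the entries $q_j$ of $Tu$ are orthogonal in $\mathrm L^2(\sigma)$. Let $X'$ be the mean of $L$ independent copies of $T^\top\epsilon\epsilon^\top T$, where $\epsilon$ has independent random signs. Then $g$ has unit mass, and
$$
\operatorname{Var}\int g\,d\nu=\frac2L\sum_{i\ne j}\Big(\int q_iq_j\,d\nu\Big)^2.
$$
The Cauchy–Schwarz inequality gives (i).

For (ii), take $\epsilon$ standard Gaussian. Wherever $f>0$, the variable $Lg/f$ is chi-square with $L$ degrees of freedom. Hence
$$
\mathbb E\log(f/g)=\log(L/2)-\frac{\Gamma'(L/2)}{\Gamma(L/2)}\le\frac2L.
$$
Jensen's inequality gives $\mathbb E\log\int g\le0$. We integrate against $\varphi$ and normalize $g$. ∎

**2.2. Optimality of the constant.** We first construct faces of $\mathcal S_d$. The use of real zeros to force a unique Gram matrix follows Scheiderer [10].

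**Lemma 2.2.** *Let $\ell_1,\dots,\ell_n$, $n\ge3$, be real linear forms, any three of which are independent. Put $s_i:=\prod_{j\ne i}\ell_j$. Let $F\ne0$ be a product of real linear forms, and let $V$ be a subspace of $\operatorname{span}\{Fs_i\}\subset\mathcal H_d$. If $g$ is a sum of squares of elements of $V$, then every representation $g=\sum q_l^2$ with $q_l\in\mathcal H_d$ has all $q_l\in V$. In particular, such $g$ of unit mass form a face of $\mathcal S_d$.*

*Proof.* Each $q_l$ vanishes wherever $g$ does. Cancelling linear factors one at a time shows that $F$ divides $q_l$. The quotient has degree $n-1$ and vanishes at all pairwise intersections of the projective lines $\ell_i=0$. On the $i$th line it has $n-1$ prescribed zeros, so it is proportional to $s_i$ there. After subtracting a combination of the $s_i$, it vanishes on $n$ lines and is zero.

It remains to show that $s^\top Ys$ determines the symmetric matrix $Y$, because the range of $Y$ determines the span of the squared forms. At the intersection of lines $i$ and $j$, use $\ell_i,\ell_j$ as local coordinates. The linear parts of $s_i,s_j$ are nonzero multiples of $\ell_j,\ell_i$, and the other entries of $s$ vanish to second order. Thus the quadratic Taylor term determines $Y_{ii},Y_{ij},Y_{jj}$. ∎

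These faces need not be exposed, so we use facial reduction [4].

**Lemma 2.3.** *Let $\mathcal F$ be a face of $\mathcal S_d$. Consider finitely many pairs $(J,\mathcal C)$, where $J$ is continuous and $\mathcal C\subset\mathcal S_d$ is compact and meets $\mathcal F$. For every $\eta>0$, there is a linear functional $\lambda$ vanishing on $\mathcal F$ such that each pair satisfies*
$$
\min_{\mathcal C}(J+\lambda)\ge\min_{\mathcal C\cap\mathcal F}J-\eta.
$$

*Proof.* Successive supporting hyperplanes give a chain $\mathcal S_d=\mathcal F_0\supset\dots\supset\mathcal F_r=\mathcal F$ and functionals $\lambda_s\ge0$ on $\mathcal F_{s-1}$ with zero set $\mathcal F_s$ there. They can be taken linear because all densities have unit mass. By compactness, the minimum of $J+t\lambda_s$ on $\mathcal C\cap\mathcal F_{s-1}$ tends to the minimum of $J$ on $\mathcal C\cap\mathcal F_s$ as $t\to\infty$. We apply this for $s=r,\dots,1$, each time adding the new term to every $J$. ∎

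**Theorem 2.4.** *Every instance of (2.1) satisfies*
$$
\mathrm{val}_L-\mathrm{val}\le|\Phi f^*|^2/L.
$$
*Conversely, let $L\ge1$ and $0<\varepsilon<1$. There are an order, a Watson parameter, gradient orientations (with repetitions) making $\Phi$ injective, and real data $y$ such that, with $\mu=0$,*
$$
\mathrm{val}_L-\mathrm{val}\ge(1-\varepsilon)|\Phi f^*|^2/L>0.
$$

*Proof.* For the upper bound, apply Lemma 2.1(i) to each $\Phi_i$. The linear regularizer is preserved in expectation.

For the lower bound, let $M>L$ be large. By the theorem of Seymour and Zaslavsky [11], there are unit vectors $a_1,\dots,a_n\in\mathbb R^M$ on which every polynomial of degree at most four has its spherical average. Put
$$
x_j:=(\cos\tfrac{\pi j}n,\sin\tfrac{\pi j}n,0),\qquad z_j:=(-\sin\tfrac{\pi j}n,\cos\tfrac{\pi j}n,0).
$$
Choose generic forms $\ell_j$ vanishing at $x_j$. Any three are independent, and $s_j(x_j)\ne0$. Define
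$$
q:=\sum_j\frac{s_j}{s_j(x_j)}a_j,\qquad F:=\big(\operatorname{Re}(v_1+\mathrm iv_2)^n\big)^m.
$$
Then $q(x_j)=a_j$. For $Y\succeq0$ of trace one, let $g_Y$ be $F^2q^\top Yq$ normalized to unit mass. By Lemma 2.2, these densities form a face $\mathcal F$, and $\mathcal F\cap\mathcal S_{d,L}$ corresponds to $\operatorname{rank}Y\le L$. Set $f:=g_{I/M}$.

As $m\to\infty$, the normalized measure $F^2d\sigma$ concentrates at the maximizers $\pm x_j$ of $|F|$, with equal weights by symmetry. If we then let $\delta\to\infty$, we get $\Phi_j(g_Y)\to(M/n)a_j^\top Ya_j$ uniformly in $Y$. Therefore
$$
\frac{|\Phi(g_Y-f)|^2}{|\Phi f|^2}\to\frac1n\sum_j(Ma_j^\top Ya_j-1)^2=\frac{M}{M+2}\big(1+2\operatorname{tr}(Y^2)\big)-1.
$$
Rank at most $L$ implies $\operatorname{tr}(Y^2)\ge1/L$. We can thus fix $M,\delta,m$ so that
$$
\min_{\mathcal F\cap\mathcal S_{d,L}}J>(1-\varepsilon/2)|\Phi f|^2/L,\qquad J(g):=\tfrac12|\Phi(g-f)|^2. \tag{2.2}
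$$
Watson convolution is injective on $\mathcal H_{2d}$; see the appendix. Hence finitely many further orientations make $\Phi$ injective. Inequality (2.2) persists if $z_1,\dots,z_n$ are repeated sufficiently often.

Apply Lemma 2.3 to $(J,\mathcal S_{d,L})$ and $(J/2,\mathcal S_d)$. By injectivity, $\lambda=y_0^\top\Phi$ for some $y_0$. With $y:=\Phi f-y_0$, the objective is $J+\lambda$ plus a constant, and $J+\lambda$ vanishes at $f$. Consequently,
$$
\mathrm{val}_L-\mathrm{val}\ge(1-\varepsilon/2)|\Phi f|^2/L-\eta.
$$
At $f^*$ we have $J+\lambda\le0$ and $J/2+\lambda\ge-\eta$, so $J(f^*)\le2\eta$. A sufficiently small $\eta$ completes the proof. ∎

In particular, any rule that returns rank at most three can lose almost $|\Phi f^*|^2/3$ in the data term. However, this proof gives no control of $y_0$. The next section develops a quantitative construction.

## 3. A density that is far from short sums of squares

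**3.1. Preliminary lemmas.** Let $\mathbb T^2:=(\mathbb R/2\pi\mathbb Z)^2$ carry its normalized measure. We write $[\,\cdot\,]_m$ for the average over the grid of points with both coordinates in $(\pi/m)\mathbb Z$. Define the mixed difference
$$
\Delta_{s,t}P(x):=P(x_1+s,x_2+t)-P(x_1+s,x_2)-P(x_1,x_2+t)+P(x).
$$
The first lemma shows that a function of nearly critical degree which is small on the grid has small mixed differences.

**Lemma 3.1.** *Let $P:\mathbb T^2\to\mathbb R^L$ be a trigonometric polynomial of degree at most $m+n$ in each variable, where $0\le n<m$. If $s,t\in(2\pi/m)\mathbb Z$ and $|s|,|t|\le\tau$, then*
$$
\int_{\mathbb T^2}|\Delta_{s,t}P|^2\le16\,[\,|P|^2]_m+4n^2\tau^2\int_{\mathbb T^2}|P|^2. \tag{3.1}
$$
*Moreover, a scalar trigonometric polynomial $e$ of degree at most $4m$ in each variable satisfies*
$$
[\,|e|\,]_m\le C\int_{\mathbb T^2}|e|. \tag{3.2}
$$

*Proof.* The Fourier multiplier of $\Delta_{s,t}$ is $(e^{\mathrm i\xi_1s}-1)(e^{\mathrm i\xi_2t}-1)$, of modulus at most $4$. A frequency with $|\xi_1|,|\xi_2|<m-n$ is congruent modulo $2m$ to no other frequency of $P$. By the discrete Parseval identity, these frequencies have total energy at most $[\,|P|^2]_m$. Every other frequency has a coordinate within $n$ of $\pm m$. Since $ms,mt\in2\pi\mathbb Z$, its multiplier has modulus at most $2n\tau$. This proves (3.1).

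Inequality (3.2) is the classical Marcinkiewicz–Zygmund bound [16]. In one variable, bound the value at a node by the mean of $|e|$ plus the integral of $|e'|$ over the adjacent cell. Bernstein's inequality in $\mathrm L^1$ gives the constant $1+4\pi$. We apply this in each variable. ∎

The second lemma uses the spectral approach to matrix rigidity; compare [8].

**Lemma 3.2.** *Let $M\ge4L+8$, and let $O$ be an orthogonal $M$-by-$M$ matrix. Suppose that $N_{ij}\in[0,4]$ and*
$$
|N_{ij}-a-bO_{ij}|\le\frac{|b|}{4\sqrt M}
$$
*for real $a,b$ with $|b|\le2$. For any $\alpha_i,\beta_j,P_{ij}\in\mathbb R^L$, define $\rho_{ij}\ge0$ by*
$$
\rho_{ij}^2:=\min\{1,(|P_{ij}|^2-N_{ij})^2\}+|P_{ij}-\alpha_i-\beta_j|^2.
$$
*Then $\sum\rho_{ij}^2\ge b^2M/400$.*

*Proof.* We may assume $\sum\rho_{ij}^2\le M/4$. Then at most $M/4$ entries have $\rho_{ij}\ge1$. At every other entry $|P_{ij}|^2\le5$, and so
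$$
\big||\alpha_i+\beta_j|^2-N_{ij}\big|\le(2\sqrt5+1)\rho_{ij}+\rho_{ij}\le7\rho_{ij}.
$$
The matrix $(|\alpha_i+\beta_j|^2-a)$ has rank at most $L+2$. Replacing its exceptional entries by $bO_{ij}$ gives a matrix of rank at most $M/2$. Its Frobenius distance from $bO$ is at most $7(\sum\rho_{ij}^2)^{1/2}+|b|\sqrt M/4$. By the Eckart–Young theorem, this distance is at least $|b|\sqrt{M/2}$. The claim follows. ∎

We also need a window. Let $U_k$ be the Chebyshev polynomial of the second kind, and put $\chi_k:=(U_k/(k+1))^3$. On the sphere, $\chi(v):=\chi_k(v_1)$ belongs to $\mathcal H_{3k}$.

**Lemma 3.3.** *For $k\ge1$ we have $|\chi|\le1$, and $\chi\ge1/8$ within angle $1/(2k)$ of $(1,0,0)$. With $A:=\int\chi^2$,*
$$
ck^{-2}\le A\le Ck^{-2},\qquad\int\chi^2(1-v_1^2)\le Ck^{-2}A.
$$

*Proof.* See the appendix. ∎

**3.2. The construction.** Let $B$ be a large absolute constant, to be fixed at the end. Until then, $c$ and $C$ do not depend on $B$. Set
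$$
K:=2L+4,\qquad M:=2K+1,\qquad r:=\lceil BM^{3/2}\rceil,\qquad\eta:=\frac Mr\le\frac1{B\sqrt M}.
$$
Assume $d\ge r^6/M^2$. For fixed $B$, this threshold is $O(L^7)$. Define
$$
k:=\lceil d/r^2\rceil,\qquad m:=d-4k,\qquad h:=\frac{2\pi r}m,\qquad\omega:=\frac m{rM}.
$$
Since $d/r^2\le k\le2d/r^2$ and $d/2\le m\le d$, we have
$$
\frac km\le\frac4{r^2},\qquad\frac d{k^2}\le\eta^2,\qquad kMh\le8\pi\eta,\qquad m^2+K^2\omega^2\le(m+k)^2. \tag{3.3}
$$

We start from two crossing families of waves in the plane:
$$
W(x):=M^{-1/2}\Big(\sin(mx_1)e^{\mathrm il\omega x_2}+\sin(mx_2)e^{\mathrm il\omega x_1}\Big)_{|l|\le K}\in\mathbb C^M.
$$
This function vanishes on $(\pi/m)\mathbb Z^2$. Put $x^{ij}:=x+(ih,jh)$ for $0\le i,j<M$. Since $mh=2\pi r$ and $\omega h=2\pi/M$,
$$
|W(x^{ij})|^2=\sin^2(mx_1)+\sin^2(mx_2)+2\sin(mx_1)\sin(mx_2)\,O_{ij}(x), \tag{3.4}
$$
where
$$
O_{ij}(x):=\frac1M\sum_{|l|\le K}e^{\mathrm il\omega(x_1-x_2)}e^{2\pi\mathrm il(i-j)/M}.
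$$
The matrix $O(x)$ is a real circulant whose eigenvalues have modulus one. Hence it is orthogonal.

We transfer $W$ to the sphere through
$$
v(x):=(\cos x_1\cos x_2,\ \sin x_1\cos x_2,\ \sin x_2).
$$
Each entry of $W$ is a sum of four exponentials $e^{\mathrm i\xi\cdot x}$ with coefficients of modulus $1/(2\sqrt M)$. By (3.3), $|\xi|\le d':=m+k=d-3k$. Replace each exponential by the form
$$
\big(v_1+\mathrm i(\xi_1v_2+\xi_2v_3)/d'\big)^{d'},
$$
and call the resulting vector $W^*$. The base of this power has modulus at most one on $\mathbb S^2$. At $v(x)$ it differs from $e^{\mathrm i\xi\cdot x/d'}$ by at most $C|x|^2$. Therefore
$$
|W|\le2,\qquad|W^*|\le2,\qquad|W^*(v(x))-W(x)|\le Cd|x|^2. \tag{3.5}
$$
Our example is
$$
f:=\chi^2|W^*|^2.
$$
It is a sum of $2M=8L+18$ squares of elements of $\mathcal H_d$, and $0\le f\le4\chi^2$. All our remaining lower bounds follow from one inequality.

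**Theorem 3.4.** *For a suitable absolute constant $B$, there is an even measurable function $w$ with $|w|\le C\chi^2$ such that*
$$
\int\chi^2\min\{1,(g-f)^2\}+\int w(g-f)\ge\frac{cA}L \tag{3.6}
$$
*whenever $g$ is a sum of $L$ squares of real polynomials of degree at most $d+k$.*

*Proof.* Put $\psi(x):=\cos x_2\,\chi(v(x))$. For polynomials $e$ of degree at most $2(d+k)$, define
$$
\Lambda(e):=[\psi^2\,e\circ v]_m+\eta^2\int\chi^2e.
$$
Let $n:=8k+1$, so that $m+n=d+4k+1$ and $n<m$. Then $\psi^2e\circ v$ has degree at most $4m$ in each variable. The parametrization covers the sphere twice with Jacobian $|\cos x_2|$, which gives
$$
\int_{\mathbb T^2}\psi^2|e\circ v|\le\int\chi^2|e|. \tag{3.7}
$$
By (3.2), $|\Lambda(e)|\le C\int\chi^2|e|$. The Hahn–Banach theorem in $\mathrm L^1(\chi^2d\sigma)$ yields $\Lambda(e)=\int we$ with $|w|\le C\chi^2$. The shift $x_2\mapsto x_2+\pi$ preserves the grid and sends $v$ to $-v$, so we may replace $w$ by its even part.

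*Step 1: $\Lambda(f)$ is small.* The map $(x_1,x_2)\mapsto(x_1+\pi,-x_2)$ also preserves the grid and sends $v$ to $-v$. Using both symmetries, we can move any grid point into $[-\pi/2,\pi/2]^2$. There $W(x)=0$ and $|x|^2\le C(1-v_1(x)^2)$. By (3.5), at all grid points,
$$
f\le2|W^*|\le Cd(1-v_1^2).
$$
Now (3.2), (3.7), Lemma 3.3, and (3.3) give
$$
\Lambda(f)\le Cdk^{-2}A+4\eta^2A\le C\eta^2A. \tag{3.8}
$$

*Step 2: $\Lambda(g)$ controls mixed differences.* Write $g=|G|^2$ with $G$ taking values in $\mathbb R^L$, and put $P:=\psi\,G\circ v$. Its degree is at most $m+n$ in each variable. By (3.1), (3.3), and (3.7),
$$
\int_{\mathbb T^2}|\Delta_{ih,jh}P|^2\le C\Lambda(g),\qquad0\le i,j<M. \tag{3.9}
$$

*Step 3: the local rank obstruction.* Let
$$
\Omega:=\{x:\ |x_\nu|\le1/(8k),\ |\sin(mx_\nu)|\ge1/2\ \text{ for }\nu=1,2\}.
$$
Since $m/k$ is large, $\Omega$ has measure at least $ck^{-2}\ge cA$. For large $B$ and $x\in\Omega$, all points $x^{ij}$ lie in the square $[-1/(4k),1/(4k)]^2$. On this square, $\chi\circ v\ge1/8$ and $v$ is injective with Jacobian at least $1/2$.

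Fix $x\in\Omega$. Define $\theta:=\psi^2(\chi\circ v)^2$ and
$$
N_{ij}:=\psi(x^{ij})^2f(v(x^{ij}))=\theta(x^{ij})|W^*(v(x^{ij}))|^2\in[0,4].
$$
Bernstein's inequality gives $|\nabla\theta|\le Ck$. Together with (3.3) and (3.5), this implies
$$
\big|N_{ij}-\theta(x)|W(x^{ij})|^2\big|\le C(kMh+d/k^2)\le C\eta.
$$
By (3.4), $\theta(x)|W(x^{ij})|^2=a+bO_{ij}(x)$ with $c\le|b|\le2$. Since $\eta\le1/(B\sqrt M)$, Lemma 3.2 applies for large $B$. We take
$$
P_{ij}:=P(x^{ij}),\qquad\alpha_i:=P(x^{i0})-P(x),\qquad\beta_j:=P(x^{0j}).
$$
Using $|\psi|\le1$, we obtain
$$
\sum_{i,j}\Big(\min\{1,(g-f)^2(v(x^{ij}))\}+|\Delta_{ih,jh}P(x)|^2\Big)\ge cM.
$$
We integrate over $\Omega$, use (3.9), and divide by $M^2$. This gives
$$
\int\chi^2\min\{1,(g-f)^2\}+\Lambda(g)\ge\frac{cA}M.
$$
By (3.8), $\Lambda(f)\le CA/(B^2M)$. Fixing $B$ large and subtracting proves (3.6). ∎

Taking $g=0$ in (3.6) shows that $f\ne0$. We write $Z:=\int f$ and $\bar f:=f/Z\in\mathcal S_d$.

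**3.3. The loss in fitting and approximation.** For a bounded even probability density $\varphi$, and for $y\in\mathcal H_{2d}$ with $\int y=1$, define
$$
\begin{aligned}
D^{\rm KL}_{d,L}(\varphi)&:=\inf_{g\in\mathcal S_{d,L}}\mathrm{KL}(\varphi\|g)-\inf_{g\in\mathcal S_d}\mathrm{KL}(\varphi\|g),\\
D^{\rm LS}_{d,L}(y)&:=\min_{g\in\mathcal S_{d,L}}\|y-g\|_2^2-\min_{g\in\mathcal S_d}\|y-g\|_2^2.
\end{aligned}
$$
The form $y$ may have negative lobes, as an unconstrained deconvolution does.

**Theorem 3.5.** *For all $L\ge1$ and $d\ge CL^7$,*
$$
\frac cL\le\sup_\varphi D^{\rm KL}_{d,L}(\varphi)\le\frac2L,\qquad\frac cL\le\sup_y\frac{D^{\rm LS}_{d,L}(y)}{\|y\|_2^2}\le\frac2L.
$$
*The upper bounds hold for every $d$.*

*Proof.* The first upper bound follows from Lemma 2.1(ii). For the second, let $f^*$ be the projection of $y$ onto the convex set $\mathcal S_d$, which contains $1$. Then $\|f^*-1\|_2\le\|y-1\|_2$, and the unit masses give $\|f^*\|_2\le\|y\|_2$. Lemma 2.1(i), applied to point masses, yields $D^{\rm LS}_{d,L}(y)\le2\|f^*\|_2^2/L$.

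For the lower bounds, let $\bar g\in\mathcal S_{d,L}$ and $g:=Z\bar g$. Choose an absolute constant $0<t\le1/50$ with $t|w|\le1/2$. Set $\varphi:=f(1-tw)/Z'$, where the normalizing constant satisfies $Z'\le6A$. Since $f\le4$, we have pointwise
$$
f\log(f/g)-f+g\ge(\sqrt f-\sqrt g)^2\ge\tfrac1{25}\min\{1,(g-f)^2\}.
$$
As $\int g=\int f$, inequality (3.6) gives
$$
Z'\big(\mathrm{KL}(\varphi\|\bar g)-\mathrm{KL}(\varphi\|\bar f)\big)=\int(1-tw)\Big(f\log\frac fg-f+g\Big)+t\int w(g-f)\ge\frac{cA}L.
$$
This proves the first lower bound.

Next, put $w_0:=w-\int w$, and let $y$ be the orthogonal projection of $(f-w_0/2)/Z$ onto $\mathcal H_{2d}$. Then $\int y=1$ and $Z^2\|y\|_2^2\le CA$. Again by (3.6),
$$
Z^2\big(\|y-\bar g\|_2^2-\|y-\bar f\|_2^2\big)=\|g-f\|_2^2+\int w(g-f)\ge\frac{cA}L.
$$
This proves the second lower bound. ∎

The next theorem applies when the target itself is an SOS density.

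**Theorem 3.6.** *For $d\ge CL^7$, there is $\bar f\in\mathcal S_{d,8L+18}$ such that*
$$
\|\bar f-g\|_p\ge\frac cL\|\bar f\|_p,\qquad1\le p\le\infty,
$$
*for every sum $g$ of $L$ squares of real polynomials of degree at most $(1+cL^{-3})d$.*

*Proof.* By scaling, it suffices to treat $f$. We have $k\ge cd/L^3$, so (3.6) applies. Since $\min\{1,s^2\}\le|s|$ and $|\chi|\le1$, Hölder's inequality gives
$$
cA/L\le\int\chi^2|g-f|\le A^{1-1/p}\|g-f\|_p.
$$
Finally, $\|f\|_p\le4A^{1/p}$. ∎

## 4. Approximation at a higher order

We use the following consequence of the Barvinok–Pataki bound [2, 9]. If an SOS form satisfies $N$ linear equations, then so does a sum of $\ell$ squares of the same order, for some $\ell$ with $\ell(\ell+1)/2\le N$. A higher order lets us apply this bound on small caps.

**Theorem 4.1.** *Let $1\le k\le d$ and $L\ge1$. For every $f\in\mathcal S_d$, there is $g\in\mathcal S_{d+4k,L}$ with*
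$$
\|f-g\|_1\le C\exp(-ckL/d).
$$

*Proof.* If $L>2d$, the Barvinok–Pataki bound represents $f$ exactly, and we multiply each squared form by $|v|^{4k}$. If $kL/d$ is bounded, the claim is trivial. Hence we assume that $L\le2d$ and that $kL/d$ is large. Put
$$
D:=2d+8k,\qquad n:=\lfloor L/81\rfloor-1,\qquad r:=\frac n{100D}\le\frac1{100}.
$$
Both $n$ and $kr$ are at least $ckL/d$. We identify antipodal points and use angular distance.

*Step 1: localization.* Let $T_k$ be the Chebyshev polynomial of the first kind. Let $Q(t)$ be the multiple of $T_k(t/\cos r)\chi_k(t)$ with $\int Q(v_1)^2=1$. It is even and has degree $4k$. By Lemma 3.3 and Markov's inequality, at least half of the mass of $\chi^2$ lies within distance $r/2$ of its center. In that region $|t|/\cos r\ge\cosh(r/2)$, so $|T_k(t/\cos r)|\ge e^{kr/2}/2$. Beyond distance $r$, this factor is at most one. Thus the mass of $Q^2$ beyond distance $r$ is at most $\tau:=8e^{-kr}$.

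Take a maximal $r$-separated set $\{a_j\}$ with Voronoi cells $V_j$, and let $B_j$ be the cap of radius $2r$ about $a_j$. The functions
$$
f_j(v):=f(v)\int_{V_j}Q(a^\top v)^2\,d\sigma(a)
$$
are SOS forms of degree $D$. They satisfy $\sum f_j=f$ and $\sum_j\int_{B_j^c}f_j\le\tau$.

*Step 2: local rank reduction.* We prescribe the Taylor coefficients of $f_j$ of order less than $n$ at $a_j$, and its integrals over $B_j$ and $B_j^c$. These are $n(n+1)/2+2$ equations. They are therefore satisfied by some $g_j=|G_j|^2$ with $G_j\in\mathcal H_{d+4k}^{n+1}$.

On each great circle through $a_j$, the difference $e_j:=f_j-g_j$ is a trigonometric polynomial of degree at most $D$ with a zero of order $n$. Taylor's and Bernstein's inequalities give, on $B_j$,
$$
|e_j|\le\frac{(2rD)^n}{n!}\|e_j\|_\infty\le18^{-n}\|e_j\|_\infty.
$$
By rotation invariance, the reproducing kernel of $\mathcal H_D$ is bounded by $\dim\mathcal H_D$. Hence $\|e_j\|_\infty\le CD^2\int f_j$. Since $\sigma(B_j)\le2r^2$, we obtain
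$$
\Big\|f-\sum_jg_j\Big\|_1\le Cn^218^{-n}+2\tau. \tag{4.1}
$$

*Step 3: merging the caps.* Comparing areas of caps of radii $r/2$ and $9r/2$ shows that each $B_j$ meets at most $80$ others. We color the caps with $81$ colors so that caps of one color are disjoint. With independent random signs $\epsilon_j$, set
$$
\tilde g:=\sum_{s=1}^{81}\Big|\sum_{j\text{ of color }s}\epsilon_jG_j\Big|^2.
$$
This is a sum of $81(n+1)\le L$ squares. Every point lies outside at least one of any two caps of the same color. Hence, pointwise,
$$
\mathbb E\Big(\tilde g-\sum_jg_j\Big)^2=4\sum_{\substack{i<j\\\text{same color}}}(G_i^\top G_j)^2\le4\Big(\sum_jg_j\Big)\Big(\sum_jg_j\mathbf 1_{B_j^c}\Big).
$$
The Cauchy–Schwarz inequality gives $\mathbb E\|\tilde g-\sum g_j\|_1\le2\sqrt\tau$. We fix signs satisfying this bound and combine it with (4.1). Normalizing $\tilde g$ at most doubles the error. ∎

## 5. Conclusion

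We showed that random sampling is optimal in the worst case for reducing the number of squares in an FOD fit. It gives the exact constant for the model of Chen, Dai, and Han with unrestricted design and data. For $R\ge CL^7$, it gives the correct order $1/L$ in Kullback–Leibler and normalized least squares fitting on the sphere.

For approximation, reaching $\mathrm L^1$ accuracy $\varepsilon$ at every order, without raising the order, requires at least $c/\varepsilon$ squares. Lemma 2.1 shows that $\lceil2/\varepsilon^2\rceil$ squares suffice, and we have not closed this gap. If the order may grow to $(1+\kappa)R+8$ with $0<\kappa\le1$, then $O(\kappa^{-1}\log(1/\varepsilon))$ squares suffice as $\varepsilon\to0$.

Our examples use orders far above those tested in [6], so they do not contradict the experiments there. We have not optimized the exponent $7$. The sharp loss for a fixed response and bounded measurements also remains open.

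## Appendix A. Two calculations

*Injectivity of Watson convolution.* By the Funk–Hecke formula, the eigenvalue on spherical harmonics of degree $2j$ is proportional to $\int_{-1}^1e^{-\delta t^2}P_{2j}(t)\,dt$, where $P_{2j}$ is the Legendre polynomial. The moment $\int_{-1}^1t^{2i}P_{2j}(t)\,dt$ vanishes for $i<j$. For $i\ge j$ it equals
$$
\frac{i!\,\Gamma(i+1/2)}{(i-j)!\,\Gamma(i+j+3/2)}.
$$
Expanding the exponential and using the beta integral, we get
$$
\int_{-1}^1e^{-\delta t^2}P_{2j}(t)\,dt=\frac{(-\delta)^j}{j!}\int_0^1e^{-\delta s}s^{j-1/2}(1-s)^j\,ds\ne0.\qquad∎
$$

*Proof of Lemma 3.3.* We have $U_k(\cos\gamma)=\sin((k+1)\gamma)/\sin\gamma$. For $0\le\gamma\le1/(k+1)$ this is at least $(k+1)/2$, which gives both lower bounds. For $0<\gamma\le\pi/2$,
$$
\chi_k(\cos\gamma)^2\le\min\{1,(k\sin\gamma)^{-6}\}.
$$
Integrating against $\sin\gamma$ and $\sin^3\gamma$ gives $Ck^{-2}$ and $Ck^{-4}$, respectively. ∎
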